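# Sharp Conditions for Convergence of Convex-Valued Nadler Selections in Viscosity Approximation Methods for Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Viscosity schemes for multivalued equilibrium problems choose points $w_n\in T(x_n)$ subject to Nadler's inequality with a factor $1+\varepsilon_n$, where $0\le\varepsilon_n\le1$. We ask when a deterministic rule, which does not see the later sets, can make $\{w_n\}$ converge. Consider bounded closed convex sets in an infinite-dimensional separable Hilbert space which converge in the Hausdorff metric at a prescribed nonincreasing rate $\{e_n\}$. We show that such a rule exists if and only if $\sum_n(e_{n+1}-\delta\sqrt{\varepsilon_n})_+^2<\infty$ for every $\delta>0$. Thus a constant factor greater than one always suffices. For the customary factor $1+1/n$, the rate $o(n^{-1/2})$ suffices and $O(n^{-1/2})$ does not. If the limit set is finite-dimensional, the exact condition for this factor becomes $e_n\log n\to0$. We apply these results to the viscosity approximation method.

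## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [1] include minimization problems, games, and variational inequalities. When the data are multivalued, a solution is a pair, and an algorithm should approximate both of its members.

Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $T$ map $C$ into the nonempty bounded closed subsets of $H$. Let $\varphi:C\times C\to\mathbb R$, and let $\Phi:H\times C\times C\to\mathbb R$ be antisymmetric in its last two arguments. The generalized mixed equilibrium problem of Zeng, Huang, and Zhao [2] asks for $u\in C$ and $w\in T(u)$ with

$$\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in C.\tag{1.1}$$

We write $\Omega$ for the set of such $u$. Following the viscosity methods of Moudafi [3] and of S. Takahashi and W. Takahashi [4], the authors of [2] considered the scheme

$$\begin{gathered}
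\Phi(w_n,u_n,v)+\varphi(v,u_n)-\varphi(u_n,u_n)+\frac1{r_n}\langle\kappa'(u_n)-\kappa'(x_n),\eta(v,u_n)\rangle\ge0,\quad\forall v\in C,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nu_n.
\end{gathered}\tag{1.2}$$

Here $\kappa$ and $\eta$ are auxiliary functions, $f$ is a contraction, and $S_n$ is built from a sequence of nonexpansive mappings. The points $w_n\in K_n:=T(x_n)$ must satisfy

$$\|w_{n+1}-w_n\|\le(1+\varepsilon_n)\mathscr H(K_n,K_{n+1}),\tag{1.3}$$

where $\mathscr H$ is the Hausdorff metric and, in [2], $\varepsilon_n=1/n$. This way of selecting goes back to Nadler [5].

The convergence of $\{w_n\}$ is deduced in [2] from $\sum_n\|x_{n+1}-x_n\|<\infty$. That estimate rests on a strong monotonicity condition $(\Phi4)$ which, as stated, forces $C$ to be a single point; see Remark 3.9. Viscosity iterates may converge without having finite length, and then Nadler's argument gives nothing. However, (1.3) leaves some freedom. Can this freedom be used to make $\{w_n\}$ converge whenever $\{K_n\}$ does?

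By a *selection rule* we mean a deterministic procedure which chooses $w_1\in K_1$ and then, knowing only $K_1,\dots,K_{n+1}$, chooses $w_{n+1}\in K_{n+1}$ satisfying (1.3). Later sets are withheld because in (1.2) they generally depend on the choice being made. We say that $\{K_n\}$ *converges to $K$ at the rate* $\{e_n\}$ if $e_n\to0$ and $\mathscr H(K_n,K)\le e_n$ for all $n$. We assume that the sets are convex, which cannot be avoided; see Remark 3.6.

The classical selections do not answer the question. Moreau's catching-up step $w_{n+1}=P_{K_{n+1}}w_n$ [6] satisfies (1.3), but it need not converge. The element of least norm and, in finite dimensions, the Steiner point converge, but they need not satisfy (1.3). In infinite dimensions there is no Lipschitz selector on the bounded closed convex sets at all; see Przesławski and Yost [7]. Nearest-point iterations for multivalued mappings have been studied generically in [8]. The theory of chasing convex bodies [9, 10] also withholds the later sets, but it bounds the total movement and not each step.

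The purpose of this paper is to find the exact conditions. For $0\le\varepsilon_n\le1$, we show that one explicit rule converges whenever

$$\sum_{n=1}^\infty\big(e_{n+1}-\delta\sqrt{\varepsilon_n}\big)_+^2<\infty,\quad\forall\delta>0.\tag{1.4}$$

For $\varepsilon_n=1/n$, separable $H$, a finite-dimensional limit set, and a known nonincreasing rate, a second rule needs only $e_n\log n\to0$. In infinite-dimensional spaces and for nonincreasing rates, each condition is necessary for its class of limit sets. Finally, we show that in (1.2) the factor $1+1/n$ can make any given rule diverge although $\{x_n\}$ converges. Replacing it by a constant greater than one removes this defect for convex-valued Lipschitz $T$.

## 2. Preliminaries

Let $\mathcal K(H)$ be the family of nonempty bounded closed convex subsets of $H$. We put $s_\pm=\max\{\pm s,0\}$. Given $\{K_n\}\subset\mathcal K(H)$, we write $h_n=\mathscr H(K_n,K_{n+1})$. The metric projection onto $K\in\mathcal K(H)$ satisfies

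$$\langle x-P_Kx,\,y-P_Kx\rangle\le d(x,K)\,d(y,K),\quad\forall x,y\in H,\tag{2.1}$$

as one sees by applying its variational characterization to $P_Ky$.

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with a common fixed point, and let $0<\lambda_k\le b<1$. Put
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad S_n=U_{n,1}.$$
Since $\|S_{n+1}x-S_nx\|\le b^{n+1}\operatorname{diam}C$, the mappings $S_n$ converge uniformly and geometrically to a nonexpansive mapping $S$. Its fixed point set is $F(S)=\bigcap_kF(T_k)$; see [11].

**Lemma 2.1** (see [12]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\beta_n)s_n+\beta_n\tau_n+\xi_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, $\xi_n\ge0$, and $\sum\xi_n<\infty$. If $\tau\ge0$ and $\limsup\tau_n\le\tau$, then $\limsup s_n\le\tau$.*

This follows from the usual case $\tau=0$, applied to $(s_n-\tau)_+$.

**Lemma 2.2** (see [13]). *Let $W:C\to C$ be nonexpansive and $f:C\to C$ a contraction. Suppose that*

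$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{2.2}$$

*Then the iterates $y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)Wy_n$ converge strongly to the point $x^*=P_{F(W)}f(x^*)$.*

**Lemma 2.3.** *For $K\in\mathcal K(H)$ and $w,g\in H$, one has $\|P_K(w+g)-w\|^2\le d(w,K)^2+\|g\|^2$.*

*Proof.* Put $y=P_Kw$ and $y'=P_K(w+g)$. By (2.1), $\|y'-w-g\|^2+\|y'-y\|^2\le\|y-w-g\|^2$. Expanding gives
$$\|y'-w\|^2\le\|y-w\|^2+2\langle g,y'-y\rangle-\|y'-y\|^2\le\|y-w\|^2+\|g\|^2.\qquad\square$$

We order $\ell_2$ coordinatewise, denote its unit vectors by $b_i$, and write $y(i)$ for the coordinates of $y$. For $g,g'\ge0$ of norm at most $1/2$, define
$$M(g)=\{y\in\ell_2:y\ge g,\ \|y\|\le1\},\qquad\rho(g,g')=\max\{\|(g-g')_+\|,\|(g'-g)_+\|\}.$$

**Lemma 2.4.** *If $g,g'\ge0$ and $\|g\|,\|g'\|\le a\le1/2$, then*

$$\mathscr H(M(g),M(g'))\le\rho(g,g')\sqrt{1+16a^2}\le3\|g-g'\|.\tag{2.3}$$

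*Proof.* Write $\rho=\rho(g,g')$. Let $y\in M(g)$ and $y'=y+(g'-y)_+$. Then $\|y'-y\|\le\rho$ and
$$\|y'\|^2\le\|y\|^2+2\langle y'-y,g'\rangle\le1+2\rho a.$$
Put $t=4\rho a\le1$ and $y''=(1-t)y'+tg'$. Then $y''\ge g'$ and $\|y''\|^2\le(1-t)(1+t/2)+t/4\le1$, so $y''\in M(g')$. Moreover,
$$y''-y=(g'-y)_+-t(y-g')_+.$$
The two terms are orthogonal, so $\|y''-y\|^2\le\rho^2+t^2$. Interchanging $g$ and $g'$ completes the proof. $\square$

The next lemma pushes a point repeatedly in unused directions. A similar device gives the lower bound for chasing convex bodies in [9]. Here we also need the Hausdorff distance to be almost equal to the length of the push, which is what (2.3) provides.

**Lemma 2.5.** *Let $0\le\varepsilon_n\le1$, and let $\{e_n\}$ be a nonincreasing null sequence for which* (1.4) *fails. Let $a_n$ be the largest of the numbers $2^{-j}$, $j\ge1$, not exceeding $e_n/3$. One can choose indices $i_n$ successively, with $i_{n+1}$ depending only on $y_1,\dots,y_n$, so that the following holds for $g_n=a_nb_{i_n}$. If $y_n\in M(g_n)$ and*

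$$\|y_{n+1}-y_n\|\le(1+\varepsilon_n)\rho(g_n,g_{n+1})\sqrt{1+16a_n^2}\tag{2.4}$$

*for all $n$, then $\{y_n\}$ does not converge strongly.*

*Proof.* Fix $\delta$ for which the series in (1.4) diverges. Call $n$ *active* if $a_{n+1}=a_n$ and $\delta\sqrt{\varepsilon_n}\le e_{n+1}$. Put $i_1=1$. If $n$ is active, choose $i_{n+1}\ne i_n$ such that $y_m(i_{n+1})\le a_n^3$ for all $m\le n$. Otherwise put $i_{n+1}=i_n$.

The sum of $a_n$ over those $n$ with $a_{n+1}<a_n$ is at most $1$. At the other inactive steps, $y_{n+1}=y_n$. Since $e_n\le6a_n$ for large $n$, it follows that

$$\sum_{n\text{ inactive}}\|y_{n+1}-y_n\|<\infty,\qquad\sum_{n\text{ active}}a_n^2=\infty.\tag{2.5}$$

Let $n$ be large and active, and write $a=a_n$, $i=i_{n+1}$, and $\Delta=y_{n+1}-y_n$. We have $\rho(g_n,g_{n+1})=a$ and $\varepsilon_n\le36a^2/\delta^2$. Hence
$$\Delta(i)\ge a-a^3,\qquad\|\Delta\|^2\le a^2+O(a^4).$$
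Therefore $\|\Delta\|\le2a$ and $\|\Delta-\Delta(i)b_i\|\le Ba^2$, where $B>0$ depends only on $\delta$.

Suppose that $\{y_n\}$ converges. Choose a large $N$ with $\|y_n-y_N\|\le1/(8B)$ for $n\ge N$. For active $n\ge N$ we have $|y_n(i)-y_N(i)|\le a^3$, and so
$$\|y_{n+1}-y_N\|^2-\|y_n-y_N\|^2\ge(a-a^3)^2-\frac{a^2}4-4a^4\ge\frac{a^2}2.$$
Together with (2.5), this contradicts the boundedness of $\{y_n\}$. $\square$

## 3. Iterative algorithms and convergence theorems

Our first rule uses Halpern's anchoring [14], with a weight proportional to the movement of the set.

**Algorithm 3.1.** Given $\bar w\in H$ and $w_1\in K_1$, define

$$\beta_n=\min\Big\{1,\frac{\sqrt{\varepsilon_n}\,h_n}{1+\|w_n-\bar w\|}\Big\},\qquad w_{n+1}=P_{K_{n+1}}\big(\beta_n\bar w+(1-\beta_n)w_n\big).\tag{3.1}$$

By Lemma 2.3, $\|w_{n+1}-w_n\|^2\le(1+\varepsilon_n)h_n^2$, so (1.3) holds.

**Theorem 3.2.** *Let $H$ be a real Hilbert space, $0\le\varepsilon_n\le1$, and $\{e_n\}$ a nonnegative null sequence.*

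(a) *If* (1.4) *holds and $\{K_n\}\subset\mathcal K(H)$ converges to $K\in\mathcal K(H)$ at the rate $\{e_n\}$, then the sequence generated by Algorithm 3.1 converges strongly to a point of $K$.*

(b) *Suppose that $H$ is infinite-dimensional, $\{e_n\}$ is nonincreasing, and* (1.4) *fails. Then for every selection rule there is a sequence in $\mathcal K(H)$, converging at the rate $\{e_n\}$, on which the selected points do not converge strongly.*

*Proof.* (a) The sequence $\{w_n\}$ is bounded, and $h_n\to0$. Hence $\beta_n\to0$, and there is $B$ such that $\sqrt{\varepsilon_n}h_n\le B\beta_n$ for large $n$.

Put $v_n=\beta_n\bar w+(1-\beta_n)w_n$ and $d_n=\|v_n-w_{n+1}\|$, so that $d_n\le2h_n$. Fix $\delta>0$ and put $\xi_n=(e_{n+1}-\delta\sqrt{\varepsilon_n})_+^2$. For $z\in K$ and large $n$, (2.1) gives

$$\begin{aligned}
\|w_{n+1}-z\|^2&\le\|v_n-z\|^2-d_n^2+2d_ne_{n+1}\\
&\le\|v_n-z\|^2+2\delta\sqrt{\varepsilon_n}\,d_n+\xi_n\\
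&\le\|v_n-z\|^2+4B\delta\beta_n+\xi_n.
\end{aligned}\tag{3.2}$$

Suppose first that $\sum\beta_n<\infty$. Then $\|w_{n+1}-z\|^2\le\|w_n-z\|^2+s_n$, where $s_n\ge0$ is summable and independent of $z\in K$. Taking $z=P_Kw_m$, we obtain, for large $m$,
$$\|w_n-w_m\|\le e_m+\Big(e_m^2+\sum_{i\ge m}s_i\Big)^{1/2},\quad n\ge m.$$
Thus $\{w_n\}$ is a Cauchy sequence, and its limit lies in $K$.

Suppose next that $\sum\beta_n=\infty$, and take $z=P_K\bar w$. By (2.1), $\langle\bar w-z,w_n-z\rangle\le e_n\|\bar w-z\|$. Hence (3.2) yields
$$\|w_{n+1}-z\|^2\le(1-\beta_n)\|w_n-z\|^2+\beta_n\big(4B\delta+o(1)\big)+\xi_n.$$
Lemma 2.1 gives $\limsup\|w_n-z\|^2\le4B\delta$. Since $\delta$ is arbitrary, $w_n\to z$.

(b) Identify a subspace of $H$ with $\ell_2$. Present the sets $K_n=M(g_n)$ of Lemma 2.5 to the rule, with $y_n=w_n$. By (2.3), $\mathscr H(K_n,M(0))\le3a_n\le e_n$, and (1.3) implies (2.4). This completes the proof. $\square$

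**Corollary 3.3.** *Let $H$ be infinite-dimensional and $0\le\varepsilon_n\le1$. A selection rule which converges on every convergent sequence in $\mathcal K(H)$ exists if and only if $\liminf\varepsilon_n>0$. For $\varepsilon_n=1/n$, Algorithm 3.1 converges whenever the rate is $o(n^{-1/2})$, while for each $c>0$ no rule converges on all sequences with the rate $cn^{-1/2}$.*

*Proof.* Suppose that $\liminf\varepsilon_n=0$. Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le1/(4j)$, and a nonincreasing null sequence with $e_{n_j+1}=j^{-1/2}$. Then (1.4) fails for $\delta=1$. The other assertions follow by inspecting (1.4). $\square$

The limit set in Theorem 3.2(b) is infinite-dimensional. For finite-dimensional limits and $\varepsilon_n=1/n$, a much slower rate is enough. The idea is to take $w_n$ to be an average of several catching-up sequences. When they move differently, the average moves by less than $h_n$, and the saving can be spent on changing the weights. In this way an initially tiny weight grows exponentially.

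Let $H$ be separable, with a dense sequence $\{\zeta^j\}_{j\ge1}$. For a bounded sequence of numbers or vectors, write $\mathbb E\xi^j=\sum_j2^{-j}\xi^j$. Let $\{e_n\}$ be nonincreasing with $e_n\log n\to0$. For $k\ge2$, put
$$N_k=2^{2^k},\qquad\sigma_k=\max\{1/k,(2^ke_{N_k})^{1/3}\},\qquad R_k=\sigma_k^22^{-k},\qquad\Theta_k=2^{-k/2}.$$
Then $\sigma_k\to0$, and $e_n\le\sigma_kR_k$ for $n\ge N_k$.

**Algorithm 3.4.** Given $w_1\in K_1$, put $w_{n+1}=P_{K_{n+1}}w_n$ for $n<N_2$. From time $N_2$ on, proceed in stages. A stage which begins at a time $m\in[N_k,N_{k+1})$ has *level* $k$ and starts with
$$p_m=w_m,\qquad q_m^j=P_{K_m}\zeta^j,\qquad\theta_m=0.$$
For $n\ge m$, put

$$\begin{gathered}
p_{n+1}=P_{K_{n+1}}p_n,\qquad q^j_{n+1}=P_{K_{n+1}}q^j_n,\\
w_{n+1}=(1-\theta_{n+1})p_{n+1}+\theta_{n+1}\mathbb Eq^j_{n+1},
\end{gathered}\tag{3.3}$$

where $\theta_{n+1}$ is the largest number in $[\theta_n,\Theta_k]$ for which $\|w_{n+1}-w_n\|\le(1+1/n)h_n$. The stage ends, and the next one begins, at the first time $m'>m$ such that
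$$\|p_{m'}-p_m\|\ge R_k,\qquad\text{or}\qquad\theta_{m'}=\Theta_k,\qquad\text{or}\qquad m'=N_{k+1}.$$

The algorithm is well defined, because the choice $\theta_{n+1}=\theta_n$ gives a step of length at most $h_n$.

**Theorem 3.5.** *Let $H$ be a separable real Hilbert space, $\varepsilon_n=1/n$, and $\{e_n\}$ a nonincreasing null sequence.*

(a) *Suppose that $e_n\log n\to0$. If $\{K_n\}\subset\mathcal K(H)$ converges at the rate $\{e_n\}$ to a finite-dimensional set $K\in\mathcal K(H)$, then the sequence generated by Algorithm 3.4 converges strongly to a point of $K$.*

(b) *Suppose that $H$ is infinite-dimensional and $\limsup e_n\log n>0$. Then for every selection rule there is a sequence of compact convex sets, converging to a line segment at the rate $\{e_n\}$, on which the selected points do not converge.*

*Proof.* (a) We may assume that $K$ is not a singleton. Let $D\ge1$ bound the diameter of $K\cup\bigcup_nK_n$. Consider a stage $[m,m']$ of large level $k$, and omit the subscript $k$ from $\sigma$, $R$, and $\Theta$. Below, $o(1)$ denotes a quantity which tends to zero as $k\to\infty$, uniformly over the stages of level $k$.

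During the stage, $h_n\le2\sigma R\le R$, and hence $\|p_n-p_m\|\le2R$. Put
$$c_n^j=q_n^j-p_n,\qquad c_n=\mathbb Ec^j_n,\qquad t_n=\big(\mathbb E\|c^j_{n+1}-c^j_n\|^2\big)^{1/2}\le2h_n,\qquad V=\sum_{n=m}^{m'-1}t_n.$$
By (2.1), $\langle p_{n+1}-p_n,c^j_{n+1}\rangle\ge0$. Summation by parts gives

$$\begin{aligned}
0\le\sum_{n=m}^{m'-1}\langle p_{n+1}-p_n,c^j_{n+1}\rangle
&=\langle p_{m'}-p_m,c^j_m\rangle+\sum_{n=m}^{m'-1}\langle p_{m'}-p_n,c^j_{n+1}-c^j_n\rangle\\
&\le\langle p_{m'}-p_m,c^j_m\rangle+4R\sum_{n=m}^{m'-1}\|c^j_{n+1}-c^j_n\|.
\end{aligned}\tag{3.4}$$

In particular, the numbers $l_n=\langle p_{n+1}-p_n,c_{n+1}\rangle$ are nonnegative, and

$$\sum_{n=m}^{m'-1}l_n\le2RD+4RV.\tag{3.5}$$

We first prove that $V=o(1)$. Let $m\le n\le m'-2$, so that $\theta_{n+1}<\Theta$. Write $\theta=\theta_n$ and
$$v=(1-\theta)(p_{n+1}-p_n)+\theta\,\mathbb E(q^j_{n+1}-q^j_n).$$
The numbers $\mu\ge0$ with $\|v+\mu c_{n+1}\|\le(1+1/n)h_n$ form an interval containing $0$, whose right endpoint is $\theta_{n+1}-\theta_n$. Since $\|v\|\le h_n$, we have

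$$\theta_{n+1}\ge\theta_n+\frac{h_n}{nD}.\tag{3.6}$$

Since $\theta\le1/2$, Jensen's inequality and the identity for the squared norm of a convex combination give $\|v\|^2\le h_n^2-\theta t_n^2/2$. Also, $\langle v,c_{n+1}\rangle\le l_n+\theta t_nD$. Put $A=R/\sigma=\sigma2^{-k}$ and
$$g=\min\Big\{\frac{t_n}{A+16D\sqrt\theta},\ \frac{t_n^2}{8l_n}\Big\},$$
omitting the second entry if $l_n=0$. Then $g\le2R/A\le1$, and
$$\|v+\theta gc_{n+1}\|^2\le h_n^2-\theta\Big(\frac{t_n^2}2-2gl_n-2g\theta t_nD-\theta g^2D^2\Big)\le h_n^2,$$
because the three subtracted terms in the bracket are at most $t_n^2/4$, $t_n^2/8$, and $t_n^2/256$. Thus $\theta_{n+1}\ge(1+g)\theta_n$.

Define $\Psi(\theta)=A\log\theta+32D\sqrt\theta$. On $[0,1]$ we have $\log(1+g)\ge g/2$ and $\sqrt{1+g}-1\ge g/4$. Hence, if $\theta_n>0$,

$$\Psi(\theta_{n+1})-\Psi(\theta_n)\ge\frac g2\big(A+16D\sqrt{\theta_n}\big)\ge\frac{t_n}2-\frac{l_n}A.\tag{3.7}$$

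When $g$ equals the second entry, the last inequality follows from $At_n^2/(8l_n)+2l_n/A\ge t_n$.

Let $m_0$ be the first time with $\sum_{m\le n<m_0}h_n\ge R$. If there is no such time before $m'$, then $V\le4R$. Otherwise (3.6) gives $\theta_{m_0}\ge R/(DN_{k+1})$. The steps before $m_0$ and the last step together contribute at most $6R$ to $V$. Summing (3.7) over $m_0\le n\le m'-2$ and using (3.5), we obtain
$$\frac V2\le3R+2\sigma D+4\sigma V+A\log\frac{DN_{k+1}}R+32D\sqrt\Theta.$$
Since $\sigma\ge1/k$, the logarithm is $O(2^k)$, and its product with $A$ is $O(\sigma)$. Therefore

$$V=o(1).\tag{3.8}$$

Next, we determine the direction in which $p_n$ can move. Put $z^j=P_K\zeta^j$ and $z=\mathbb Ez^j\in K$. Two applications of (2.1) give
$$\|q^j_m-z^j\|^2\le\big(d(\zeta^j,K_m)+d(\zeta^j,K)\big)e_m.$$
By dominated convergence, $\mathbb E\|q^j_m-z^j\|=o(1)$. It follows from (3.8) that

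$$\|\mathbb Eq^j_{m'}-z\|\le o(1)+2R+V=o(1).\tag{3.9}$$

Let $Y$ be the linear span of $K-K$. The points $z^j$ are dense in $K$. So for every nonzero $u\in Y$, the numbers $\langle u,z^j-z\rangle$ have mean zero and do not all vanish. As $Y$ is finite-dimensional, there is $r>0$ such that

$$\mathbb E\langle u,z^j-z\rangle_-\ge2r\|u\|,\quad\forall u\in Y.\tag{3.10}$$

Suppose that $\|p_{m'}-p_m\|\ge R$, and let $u$ be the unit vector in the direction of $p_{m'}-p_m$. Both points lie within $\sigma R$ of $K$, so $d(u,Y)\le2\sigma$. From (3.4) and (3.10),
$$4V\ge\mathbb E\langle u,q_m^j-w_m\rangle_-\ge2r-\langle u,z-w_m\rangle_+-o(1).$$
By (3.8), $\langle u,z-w_m\rangle\ge r$ for large $k$. Since $R\le\|p_{m'}-w_m\|\le2R\le r$, we get $\|p_{m'}-z\|^2\le\|w_m-z\|^2-rR$. Hence

$$\|p_{m'}-z\|\le\|w_m-z\|-\frac{rR}{2D}.\tag{3.11}$$

Finally, we compare successive stages. Put $d=\|w_m-z\|$, $d'=\|w_{m'}-z\|$, and $\omega=2R+\theta_{m'}D$. Throughout the stage,
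$$\|w_n-w_m\|\le\omega\le\omega_k:=2R_k+\Theta_kD,\qquad\text{and}\qquad\sum_k\omega_k<\infty.$$
Fix $\tau>0$. If $d\ge\tau$ and $k$ is large, then (3.3) and (3.9) imply
$$d'\le\|p_{m'}-z\|-\theta_{m'}\tau/2.$$
If $\|p_{m'}-p_m\|\ge R$, we apply (3.11). If $\theta_{m'}=\Theta$, we use $\|p_{m'}-z\|\le d+2R$ and $R\le\Theta^2$. In both cases,

$$d'\le d-c(\tau)\,\omega\tag{3.12}$$

with a constant $c(\tau)>0$. Any other stage is the last of its level and satisfies $d'\le d+\omega_k$.

Suppose that, for some $\tau>0$, all but finitely many stages have $d\ge\tau$. Then (3.12) shows that the sum of $\omega$ over all stages is finite, so $\{w_n\}$ is a Cauchy sequence.

Otherwise, for every $\tau>0$ there are stages of arbitrarily large level $k$ with $d<\tau$. After such a stage, (3.12) shows that every value of $d$ is at most $\tau+2\sum_{i\ge k}\omega_i$. Hence $w_n\to z$. This proves (a).

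(b) There are $c>0$ and infinitely many disjoint intervals $[m,2m]$, with $m\ge2$, such that $e_{2m}\ge c/\log m$. We work in a subspace $\mathbb R\oplus\mathbb R^2\oplus\ell_2$ of $H$. Put $K=[0,c/16]\times\{0\}\times\{0\}$, and let $K_n=K$ outside these intervals.

Fix one of the intervals. Put $a=c/(2\log m)$ and $X=(\log m)/8$, so that $aX=c/16$. Define the compact convex set
$$E=\{(x,y):0\le x\le X,\ \psi(x)\le y\le1/4\},\qquad\psi(x)=\tfrac14\big(\exp(-4x)-\exp(-4X)\big).$$
Let $v_n=(\cos(n\pi/2),\sin(n\pi/2))$, and let $J$ be a set of $2m^2$ indices. We shall choose distinct $j_m,\dots,j_{2m}\in J$, the first one arbitrarily. Let $Q_n$ consist of all $q\ge0$ with $\|q\|\le1/2$ which are supported in $J\setminus\{j_m,\dots,j_n\}$. Put

$$K_n=\big\{a\,(x,\ v_n+yv_{n+1},\ b_{j_n}+q):(x,y)\in E,\ q\in Q_n\big\},\quad m\le n\le2m.\tag{3.13}$$

These sets are compact and convex, and $\mathscr H(K_n,K)\le2a\le e_n$.

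Suppose that $n<2m$ and that the rule has selected the point of $K_n$ with parameters $(x,y,q)$. At least $m^2$ indices are unused, so we can choose an unused $j_{n+1}$ with $q(j_{n+1})\le1/(2m)$.

Consider arbitrary points of $K_n$ and $K_{n+1}$, with parameters $(x,y,q)$ and $(x',y',q')$. Their squared distance, divided by $a^2$, equals

$$(x'-x)^2+(1+y')^2+(1-y)^2+1+\big(1-q(j_{n+1})\big)^2+\|q'-\tilde q\|^2,\tag{3.14}$$

where $\tilde q=q-q(j_{n+1})b_{j_{n+1}}$.

We claim that $h_n\le2a$. Given $(x,y,q)$, take $x'=\min\{x+y,X\}$, $y'=y-2y^2$, and $q'=\tilde q$. Then
$$\psi(x')\le\exp(-4y)\psi(x)\le(1-2y)y=y',$$
so $(x',y')\in E$, and (3.14) is at most $4-y^2$. Conversely, given $(x',y',q')$, take $(x,y)=(x',y')$ and $q=b_{j_{n+1}}/2$. Then (3.14) is at most $2+\frac18+1+\frac14+\frac14<4$. This proves the claim.

Now apply (1.3) and (3.14) to two consecutive selected points. We obtain
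$$2(y'-y)+y^2\le4(1+1/m)^2-4+1/m\le13/m.$$
Thus $y\ge5/\sqrt m$ implies $y'\le y-6/m$. This cannot happen at all $m$ steps, so some selected point has $y<5/\sqrt m$. For this point,
$$\exp(-4x)\le4y+\exp(-4X)\le21\exp(-4X),$$
whence $x\ge X-1$. Its first coordinate is therefore at least $c/16-a$.

On every second interval we replace $x$ by $X-x$ in the first coordinate in (3.13). On such an interval, some selected point has first coordinate at most $a$. Since $a\to0$, the selected points do not converge. This completes the proof. $\square$

*Remark 3.6.* Convexity is needed, as the following variant of an example of Hermes [15] shows. The arcs
$$K_n=\{(\cos t,\sin t):\log n+n^{-1/2}\le t\le\log n+2\pi-n^{-1/2}\}$$
converge to the unit circle, and $h_n=O(1/n)$. A selection with steps $O(h_n)$ is eventually unable to cross the gap. Its parameter $t$ then tends to infinity with increments tending to zero, so the selection diverges.

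We now give applications to the scheme (1.2). Theorems 3.2(a) and 3.5(a) do not depend on how the sets arise. They therefore apply to any run in which $\{T(x_n)\}$ satisfies their hypotheses, even if $x_{n+1}$ depends on $w_n$. The following corollary treats the case in which the auxiliary problem defines a nonexpansive mapping, as in [2, Lemma 2.4]. Its assertion about $\{x_n\}$ is a routine consequence of [13].

**Corollary 3.7.** *Let $T:C\to\mathcal K(H)$ be $\mathscr H$-Lipschitz, $f:C\to C$ a contraction, and $r_n=r>0$. Assume* (2.2) *and $\Gamma:=\bigcap_kF(T_k)\cap\Omega\ne\varnothing$. Suppose that, for each $x\in C$ and $w\in T(x)$, the auxiliary problem in* (1.2) *has a unique solution $T_rx$, independent of $w$, and that $T_r$ is nonexpansive. Then $x_n$ and $u_n$ converge strongly to $x^*=P_\Gamma f(x^*)$.*

*Moreover, $w_n$ converges strongly to some $w^*\in T(x^*)$, and $(x^*,w^*)$ solves* (1.1)*, in each of the following cases:*

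(i) *$\varepsilon_n=\varepsilon\in(0,1]$, and Algorithm 3.1 is used;*

(ii) *$\varepsilon_n=1/n$, $\|x_n-x^*\|=o(n^{-1/2})$, and Algorithm 3.1 is used;*

(iii) *$\varepsilon_n=1/n$, $H$ is separable, $T(x^*)$ is finite-dimensional, and Algorithm 3.4 is used with a nonincreasing bound $e_n=o(1/\log n)$ for $\mathscr H(T(x_n),T(x^*))$.*

*Proof.* Clearly $F(T_r)=\Omega$. If $x=ST_rx$ and $p\in\Gamma$, then
$$\|x-p\|=\|ST_rx-p\|\le\|T_rx-p\|\le\|x-p\|.$$
Since $S$ is a proper convex combination of $I$ and a nonexpansive mapping, equality forces $ST_rx=T_rx$. Hence $F(ST_r)=\Gamma$.

Let $\{y_n\}$ be the sequence of Lemma 2.2 for $W=ST_r$, and let $\alpha$ be the contraction constant of $f$. Then
$$\|x_{n+1}-y_{n+1}\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-y_n\|+\sup_{x\in C}\|S_nx-Sx\|.$$
Lemmas 2.1 and 2.2 give $x_n\to x^*$, and so $u_n=T_rx_n\to x^*$. The convergence of $\{w_n\}$ follows from Theorems 3.2(a) and 3.5(a). Finally, the auxiliary inequality for $x=u=x^*$ and $w=w^*$ is (1.1). $\square$

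Case (i) needs no rate. We show that it has no counterpart for the factor $1+1/n$.

**Theorem 3.8.** *Let $H=\ell_2\oplus\ell_2$ and $\varepsilon_n=1/n$. For every selection rule there are data satisfying the assumptions in the first paragraph of Corollary 3.7, with $C$ compact, for which $x_n=u_n\to0$ but $\{w_n\}$ does not converge strongly.*

*Proof.* Let $U$ be the right shift on the first summand. Put
$$\gamma_n=(\log(n+2))^{-1/2},\qquad\alpha_n=1-\frac{\gamma_{n+1}}{\gamma_n},\qquad x_n=\gamma_n\Big(\frac{I+U}2\Big)^nb_1.$$
The sequence $\{\alpha_n\}$ decreases to zero and $\prod(1-\alpha_n)=0$, so (2.2) holds. Since $x_n\to0$, the closed convex hull $C$ of all the points $x_n$ and $Ux_n$ is compact and contains $0$.

Take $f=0$, $\lambda_k=1/2$, $T_1=P_CU$, and $T_k=I$ for $k\ge2$. Take also
$$\Phi(w,u,v)=\langle w,v-u\rangle,\qquad\varphi=0,\qquad\kappa=\tfrac12\|\cdot\|^2,\qquad\eta(v,u)=v-u,\qquad r=1.$$
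The values of $T$ will lie in the second summand. The auxiliary problem then has the unique solution $u=x$, so $\Omega=C$, and (1.2) generates $\{x_n\}$ whatever the selections are.

Up to a factor of modulus one independent of $n$, the Fourier series with coefficient sequence $x_n$ is $\gamma_n\exp(int/2)\cos^n(t/2)$. For $m>n$, Parseval's identity gives
$$\|x_n-x_m\|^2\ge\frac{\gamma_n^2}{2\pi}\int_0^{1/\sqrt n}\cos^{2n}(t/2)\,\sin^2\big((m-n)t/2\big)\,dt.$$
On this interval $\cos^{2n}(t/2)\ge3/4$. Hence, with an absolute constant $c>0$,

$$\|x_n-x_m\|\ge c\,\gamma_nn^{-1/4}\min\{1,(m-n)/\sqrt n\}.\tag{3.15}$$

Apply Lemma 2.5, with index $k$, to $\hat e_k=(k\log(k+2))^{-1/2}$ and $\hat\varepsilon_k=k^{-2}$. Condition (1.4) fails for these sequences. Put $G_{k^2}=g_k$, and let $G_n$ be affine in $n$ on $[k^2,(k+1)^2]$. Present the sets $K_n=\{0\}\oplus M(G_n)$ to the rule, and let $y_k$ be the second component of $w_{k^2}$. This is consistent, since $g_{k+1}$ is needed only after $w_{k^2}$ has been selected.

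Summing (1.3) over $k^2\le n<(k+1)^2$ and using (2.3), we get
$$\|y_{k+1}-y_k\|\le(1+k^{-2})\rho(g_k,g_{k+1})\sqrt{1+16a_k^2}.$$
By Lemma 2.5, $\{w_n\}$ does not converge strongly.

It remains to realize the sets $K_n$ as values of a Lipschitz mapping. For $k^2\le n<(k+1)^2$ and $m>n$,
$$\|G_n-G_m\|\le2a_k\min\{1,(m-n)/(2k+1)\},\qquad a_k=O(\gamma_nn^{-1/4}).$$
By (3.15), the mapping $x_n\mapsto G_n$ is Lipschitz. Extend it to $C$ by the Kirszbraun–Valentine theorem [16], according to which a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends with the same constant. Compose the extension with the projection onto $\{g\ge0:\|g\|\le1/2\}$, and call the result $G$. By (2.3), $T(x)=\{0\}\oplus M(G(x))$ is $\mathscr H$-Lipschitz, and $T(x_n)=K_n$. This completes the proof. $\square$

*Remark 3.9.* Condition $(\Phi4)$ of [2] requires, for some $\gamma>0$, that
$$\Phi(w,T_rx,T_sy)+\Phi(\tilde w,T_sy,T_rx)\le-\gamma\|T_rx-T_sy\|^2$$
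for all $x,y\in C$, $r,s>0$, $w\in T(x)$, and $\tilde w\in T(y)$. The data of Theorem 3.8 satisfy it with $\gamma=0$, together with all the other hypotheses of [2, Theorem 3.2].

With $\gamma>0$, those hypotheses force $C$ to be a singleton. Indeed, taking $x=y$ and $w=\tilde w$ shows that $T_rx$ does not depend on $r$. Putting $v=x$ in the auxiliary problem and letting $r\to0$ then gives $T_rx=x$, by the $\eta$-strong convexity of $\kappa$. So any $x,y\in C$ solve (1.1). Adding their two inequalities and using the skew-symmetry of $\varphi$ gives $\Phi(w,x,y)+\Phi(\tilde w,y,x)\ge0$, whence $x=y$.

*Remark 3.10.* Our negative results concern selection rules. They do not exclude a convergent selection chosen with knowledge of all the sets. Also, Theorem 3.5(a) applies to every limit set in $\mathbb R^d$, but the example in Theorem 3.5(b) uses sets of unbounded dimension. We do not know whether any rate is needed for the factor $1+1/n$ when $H$ itself is finite-dimensional.

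## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] W.-Y. Zeng, N.-J. Huang, and C.-W. Zhao, "Viscosity approximation methods for generalized mixed equilibrium problems and fixed points of a sequence of nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2008, Article ID 714939, 2008.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[4] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[5] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

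[6] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *Journal of Differential Equations*, vol. 26, pp. 347–374, 1977.

[7] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical Journal*, vol. 36, pp. 113–134, 1989.

[8] C. Bargetz, E. Medjic, and K. Pirk, "On generic convergence of successive approximations of mappings with convex and compact point images," arXiv:2211.02298, 2022.

[9] J. Friedman and N. Linial, "On convex body chasing," *Discrete & Computational Geometry*, vol. 9, pp. 293–321, 1993.

[10] M. Sellke, "Chasing convex bodies optimally," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pp. 1509–1518, 2020.

[11] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

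[12] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[13] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[14] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[15] H. Hermes, "On continuous and measurable selections and the existence of solutions of generalized differential equations," *Proceedings of the American Mathematical Society*, vol. 29, pp. 535–542, 1971.

[16] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.
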